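# Interventional TreeSHAP at Any Depth: A Square-Root Complexity Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventional TreeSHAP visits every triple formed by an input, a background point and a leaf. Its recent successors avoid this product, but their cost is exponential in the depth $D$ of the trees. We give an unbiased algorithm whose cost is polynomial in $D$ and whose time per input does not depend on the size of the background. Up to polynomial factors in $D$, on a forest with $L$ leaves it attains the variance bound of $\lambda\ge L$ Monte Carlo samples in time $(L\lambda)^{1/2+o(1)}$. This is optimal under the $\mathrm{OuMv}_k$ hypothesis. It reaches error $\varepsilon\le L^{-1/2}$ in time $(L/\varepsilon)^{2/3+o(1)}$, where sampling needs $\varepsilon^{-2}$. We also show that exact computation is equivalent to counting disjoint sets, which yields exact subquadratic algorithms at every logarithmic depth. The algorithms extend to Shapley-Taylor indices and to groups of features.

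**Keywords:** TreeSHAP, Decision Trees, Shapley Values, Background Data, Complexity

## 1 Introduction

Tree ensembles are among the most accurate models for tabular data, and their predictions are commonly explained with Shapley values (Shapley, 1953; Lundberg and Lee, 2017). Interventional TreeSHAP (Lundberg et al., 2020) computes these values by comparing the input with each point of a background dataset. Laberge and Pequignot (2022) proved it correct. Their Complexity Reduction theorem gives, in constant time, the contribution of one leaf to one feature, for one input and one background point. Explaining $n$ inputs against $m$ background points on a forest with $L$ leaves thus costs about $Lnm$. In this introduction we omit polynomial factors in the depth $D$.

Later work removed the product $nm$ by grouping points according to the splits they satisfy (Zern et al., 2023; Nadel and Wettenstein, 2026). The best bound we know of is $L(n+m+2^D)$, attained by WOODELF-HD (Wettenstein, Nadel and Boker, 2026). For $n=m$, its advantage disappears at depth $2\log_2 n$. Other advances extend the closed form to more indices (Thies et al., 2026), or treat the path-dependent game, which uses no background (Wettenstein, Mitchell and Yu, 2026).

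For deeper trees, the worst-case guarantees we know of come from sampling. Variance $O(1/\lambda)$ costs $L\lambda$ per input if TreeSHAP is run on a subsample. It costs $\lambda$ if coalitions are sampled as well (Štrumbelj and Kononenko, 2014). Either way, the time to reach error $\varepsilon$ grows like $\varepsilon^{-2}$.

Our starting point is a binomial coefficient in the denominator of the Complexity Reduction formula. The same coefficient bounds the cost of summing that formula over the whole background. So the large terms are cheap to compute, and the expensive terms are small enough to be sampled. Our contributions are as follows.

1. We give an unbiased algorithm with variance $O(1/\lambda)$ that spends $\sqrt\lambda$ operations per leaf and per point, at any depth (**Theorem 9**).
2. Our main result (**Theorem 13**) uses a larger, still polynomial, preprocessing. It lowers the time per input to $L+(L\lambda)^{1/2+o(1)}$, and to $L+(L/\varepsilon)^{2/3+o(1)}$ for error $\varepsilon$. The first bound is optimal unless the $\mathrm{OuMv}_k$ hypothesis fails (**Theorem 14**).
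3. We compute exact values in time $L(n+m)1.2^D$. When $n=m$ and $D\le c\log_2 n$, we also compute them in time $Ln^{2-\Omega(1/\log c)}$ (**Theorem 16**).

Several ingredients are borrowed. Counting disjoint sets by inclusion-exclusion appears in Björklund et al. (2009). Stratifying by cardinality and enumerating the heaviest strata is familiar from model-agnostic estimators, where it is applied to coalitions (Maleki et al., 2013; Fumagalli et al., 2023). Our analysis of a whole tree uses the integral of Owen (1972) and heavy and light edges in the spirit of Sleator and Tarjan (1983). The counting algorithms behind the third contribution are due to Ye (2026) and Chan and Williams (2016). Our part there is the equivalence that makes them applicable.

**Sections 2 and 3** fix the notation and restate the Complexity Reduction theorem. **Section 4** proves the main result and the lower bound. **Section 5** treats exact computation, **Section 6** treats interactions and groups of features, and **Section 7** concludes.

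## 2 Feature Attribution with a Background Dataset

Let $[d]=\{0,\dots,d-1\}$ be the set of features.

**Definition 1 (Shapley Values).** For a game $\nu:2^{[d]}\to\mathbb R$,
$$
\phi_i(\nu)=\sum_{S\subseteq[d]\setminus\{i\}}W(|S|,d)\big(\nu(S\cup\{i\})-\nu(S)\big),\qquad W(k,d)=\frac{k!\,(d-k-1)!}{d!}.
$$

These values are linear in $\nu$, and the weights in the sum add up to one.

**Definition 2 (Interventional Values).** Let $h:\mathbb R^d\to\mathbb R$ be a model and let $x,z\in\mathbb R^d$. Let $\nu_{h,x,z}(S)$ be the value of $h$ at the point that agrees with $x$ on $S$ and with $z$ elsewhere. We write $\phi(h,x,z)$ for the Shapley values of this game. For a background dataset $Z$ of $m$ points, we set
$$
\phi(h,x,Z)=\frac1m\sum_{z\in Z}\phi(h,x,z).
$$

Our target is the vector $\phi=\phi(h,x,Z)$. An algorithm may first *preprocess* $h$ and $Z$. It then answers *queries* $x$. Arithmetic operations, comparisons, memory accesses and uniform draws from an array have unit cost. Binomial coefficients are stored in advance.

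## 3 Forests and Blocking Sets

The model $h$ is a sum of full binary decision trees of depth at most $D$, where $D\ge1$, with $L$ leaves in total. Features that appear in no split receive no credit, so we assume $d\le L$.

Each edge $e$ carries the feature $i_e$ tested at its tail. A point *flows through* $e$ if that test sends it along $e$, whether or not the point reaches the tail. Every point flows through exactly one of the two edges leaving an internal node.

A *maximal path* $P$ joins a root to a leaf, whose value is $v_P$. Let $h_P(y)=v_P$ if $y$ flows through all edges of $P$, and let $h_P(y)=0$ otherwise. Then $h=\sum_P h_P$. We rescale $h$ so that
$$
\sum_{\text{trees}}\ \max_{P\text{ in the tree}}|v_P|\le1. \tag{1}
$$
For example, an average of trees with values in $[-1,1]$ satisfies (1).

**Definition 3 (Blocking Set).** The blocking set of a point $y$ on a path is the set of features $i_e$ such that $e$ lies on the path and $y$ does not flow through $e$.

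Throughout, $A$ is the blocking set of $z$ and $B$ is the blocking set of $x$ on the path under discussion. Their sizes are $a$ and $b$. We write $\mathbf 1_A$ for the indicator vector of $A$, and a term with denominator $a=0$ or $b=0$ is read as zero.

**Theorem 4 (Complexity Reduction; Laberge and Pequignot, 2022).** *For every maximal path $P$,*
$$
\phi(h_P,x,z)=\frac{v_P}{\binom{a+b}{a}}\,\kappa(A,B),\qquad
\kappa(A,B):=\mathbb 1(A\cap B=\emptyset)\Big(\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{b}\Big). \tag{2}
$$

We have only changed the notation. If $A\cap B\neq\emptyset$, then either some edge blocks both points or their sets $S_X$ and $S_Z$ intersect, and they show that the values vanish. Otherwise $S_X=A$ and $S_Z=B$. Their coefficients $W(a-1,a+b)$ and $W(a,a+b)$ then equal $1/\big(a\binom{a+b}a\big)$ and $1/\big(b\binom{a+b}a\big)$.

Note that $\|\kappa\|_\infty\le1$, $\|\kappa\|_1\le2$ and $\|\kappa\|_2^2\le2$. Our variance bounds involve the attribution before cancellation between leaves,
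$$
\psi_i:=\sum_P|\phi_i(h_P,x,Z)|.
$$

**Lemma 5.** *We have $\psi_i=\frac1m\sum_{z\in Z}\sum_P|\phi_i(h_P,x,z)|\le2$.*

**Proof.** The entry $\kappa_i(A,B)$ is nonpositive if $i\in B$ and nonnegative otherwise. So for fixed $P$ and $x$ there is no cancellation between background points, which gives the equality. By (1), $\sum_P|h_P(y)|\le1$ for every $y$. The inequality now follows from Definition 1 and the triangle inequality. ∎

## 4 Square-Root TreeSHAP

### 4.1 Stratifying the Background

For each maximal path $P$ we fix a subset $T=T_P$ of its features, called the *tabulated* features. The preprocessing will enumerate every possible behaviour of $x$ on $T$. On a first reading one may take $T=\emptyset$. We write $a'=|A\setminus T|$ and $b'=|B\setminus T|$.

**Definition 6 (Strata).** Fix a query $x$. The stratum $\sigma=(P,a,a')$ consists of the points
$$
Z_\sigma=\{z\in Z:\ A\cap B\cap T=\emptyset,\ |A|=a,\ |A\setminus T|=a'\}.
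$$
Its *mass* and its *price* are
$$
\pi_\sigma=\frac{|v_P|\,|Z_\sigma|}{m\binom{a+b}{a}},\qquad c_\sigma=\binom{a'+b'}{a'}.
$$
Strata of mass zero are discarded.

Each path has at most $(D+1)^2$ strata, and at most $D+1$ when $T=\emptyset$. The set $Z_\sigma$ depends on $x$ only through $B\cap T$. Since $a'\le a$ and $b'\le b$,
$$
\pi_\sigma c_\sigma\le |Z_\sigma|/m\le1. \tag{3}
$$

For $z\in Z_\sigma$, put $X_\sigma(z)=\operatorname{sign}(v_P)\,\pi_\sigma\,\kappa(A,B)$. Let $\bar X_\sigma$ be the mean of $X_\sigma$ over $Z_\sigma$. A point that lies in no stratum of $P$ contributes zero to (2). Hence, by linearity,
$$
\phi=\sum_\sigma\bar X_\sigma. \tag{4}
$$

### 4.2 The Cost of a Maximal Path

Consider first the case $T=\emptyset$, $a=1$ and $B=\{1,2,3\}$. To count the sets $A$ that avoid $B$, we take the size of the stratum and subtract the numbers of sets containing $1$, $2$ and $3$. This takes four lookups however large $m$ is, and the denominator in (2) is also four. The next lemma generalizes this example.

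**Lemma 7 (Price of Exactness).** *Let $K\ge1$. A path $P$ can be preprocessed in time $O(mDK2^{|T|})$ so that the following holds for every query and every stratum $\sigma$ of $P$.*

1. *Computing $\pi_\sigma$, or evaluating $X_\sigma$ at a uniform point of $Z_\sigma$, takes time $O(D)$.*
2. *If $c_\sigma\le K$, computing $\bar X_\sigma$ exactly takes time $O(Dc_\sigma)$.*

**Proof.** For a set $Y$ of features, define
$$
\mathrm{cnt}_\sigma(Y)=\sum_{z\in Z_\sigma}\mathbb 1(Y\subseteq A),\qquad
\mathrm{vec}_\sigma(Y)=\sum_{z\in Z_\sigma}\mathbb 1(Y\subseteq A)\,\mathbf 1_A .
$$
We have $\mathbb 1(A\cap B=\emptyset)=\sum_{Y\subseteq A\cap B}(-1)^{|Y|}$. For $z\in Z_\sigma$, the set $A\cap B$ avoids $T$ and so has at most $a'$ elements. Therefore
$$
\sum_{z\in Z_\sigma}\kappa(A,B)=\sum_{\substack{Y\subseteq B\setminus T\\ |Y|\le a'}}(-1)^{|Y|}\Big(\frac{\mathrm{vec}_\sigma(Y)}{a}-\frac{\mathrm{cnt}_\sigma(Y)\,\mathbf 1_B}{b}\Big). \tag{5}
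$$
By Vandermonde's identity, all integers $p,q\ge0$ satisfy
$$
\sum_{j\le\min(p,q)}\binom qj\le\sum_{j\le\min(p,q)}\binom pj\binom qj=\binom{p+q}{p}. \tag{6}
$$
So (5) has at most $c_\sigma$ terms.

It remains to store the entries that (5) needs. For each $z\in Z$, compute $A$, $a$ and $a'$. Let $b^*$ be the largest integer in $\{0,\dots,D\}$ with $\binom{a'+b^*}{a'}\le K$. Then, for each $U\subseteq T$ disjoint from $A$:

- append $A$ to the array with key $(U,a,a')$;
- for each $Y\subseteq A\setminus T$ with $|Y|\le b^*$, add $(1,\mathbf 1_A)$ to the entry with key $(U,a,a',Y)$.

By (6), there are at most $K$ such sets $Y$. Keys have $O(D)$ bits and vectors have at most $D$ relevant coordinates, so each access to a binary trie costs $O(D)$. This gives the preprocessing time.

At query time, the array with key $(B\cap T,a,a')$ lists the blocking sets of $Z_\sigma$, which proves the first claim. If $c_\sigma\le K$, then $b'\le b^*$. Every $Y$ in (5) then has size at most $b^*$, so its entry is complete, with absent entries read as zero. This proves the second claim. ∎

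Let $\lambda\ge1$ be an accuracy parameter. We allot $\lambda\pi_\sigma$ samples to the stratum $\sigma$, and we compute it exactly whenever that is cheaper.

> **Algorithm 1: Square-Root TreeSHAP**
>
> 1. Set $\hat\phi=0$.
> 2. For each maximal path $P$, compute $B$. Then, for each stratum $\sigma$ of $P$:
>    - if $c_\sigma\le\lambda\pi_\sigma$, add $\bar X_\sigma$ to $\hat\phi$, using (5);
>    - otherwise, add the mean of $X_\sigma$ over $\lceil\lambda\pi_\sigma\rceil$ independent uniform points of $Z_\sigma$.
> 3. Return $\hat\phi$.

Define the work $y_\sigma=\min(c_\sigma,\lambda\pi_\sigma)$ and the total work $Q=\sum_\sigma y_\sigma$. By (3),
$$
y_\sigma\le\sqrt{\lambda\pi_\sigma c_\sigma}\le\sqrt{\lambda|Z_\sigma|/m}\le\sqrt\lambda. \tag{7}
$$
In particular, it suffices to preprocess with $K=\sqrt\lambda$.

**Lemma 8 (Work and Error).** *Algorithm 1 runs in time $O(D(J+Q))$, where $J=(D+1)^2L$, or $J=(D+1)L$ if no feature is tabulated. Moreover,*
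$$
\mathbb E\hat\phi=\phi,\qquad \operatorname{Var}\hat\phi_i\le\frac{\psi_i}{\lambda},\qquad \mathbb E\|\hat\phi-\phi\|_2^2\le\frac{2Q}{\lambda^2}.
$$
*If the sampled strata are skipped instead, the output is deterministic and lies within $2Q/\lambda$ of $\phi$ in $\ell_1$ norm.*

**Proof.** By Lemma 7, each of the at most $J$ candidate strata costs $O(D)$, plus $O(Dy_\sigma)$ if it is kept. Unbiasedness follows from (4).

Let $\sum'$ denote a sum over the sampled strata. Their draws are independent, and $|X_{\sigma,i}|\le\pi_\sigma$. Using Lemma 5 in the last step,
$$
\operatorname{Var}\hat\phi_i\le{\sum}'\,\frac{\mathbb E X_{\sigma,i}^2}{\lambda\pi_\sigma}\le\frac1\lambda\sum_\sigma\mathbb E|X_{\sigma,i}|=\frac{\psi_i}\lambda .
$$
A sampled stratum has $y_\sigma=\lambda\pi_\sigma$, so $\sum'\pi_\sigma\le Q/\lambda$. Since $\|X_\sigma\|_2^2\le2\pi_\sigma^2$,
$$
\mathbb E\|\hat\phi-\phi\|_2^2\le{\sum}'\,\frac{2\pi_\sigma^2}{\lambda\pi_\sigma}\le\frac{2Q}{\lambda^2}.
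$$
Finally, $\sum'\|\bar X_\sigma\|_1\le2\sum'\pi_\sigma\le2Q/\lambda$. ∎

**Theorem 9 (Square-Root Reduction per Path).** *Take $T_P=\emptyset$ for all $P$. After preprocessing in time $O(mLD\sqrt\lambda)$, Algorithm 1 answers each query in time $O(LD^2\sqrt\lambda)$. Its output is unbiased and satisfies*
$$
\operatorname{Var}\hat\phi_i\le\frac{\psi_i}{\lambda}\le\frac2\lambda,\qquad \mathbb E\|\hat\phi-\phi\|_2^2\le\frac{2L\sqrt{D+1}}{\lambda^{3/2}}.
$$

**Proof.** A path has at most $D+1$ strata, and they are disjoint subsets of $Z$. By (7) and the Cauchy-Schwarz inequality, its work is at most $\sqrt{(D+1)\lambda}$. Hence $Q\le L\sqrt{(D+1)\lambda}$, and Lemmas 5, 7 and 8 apply. ∎

With $\lambda=m$, the variance is $O(1/m)$. This is the order of the noise already present when $Z$ is a random sample. The total time for $n$ inputs is then $O(LD^2(n+m)\sqrt m)$, at any depth.

### 4.3 Sharing the Work Across a Tree

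The proof of Theorem 9 allows every path its maximal work at once. But a point reaches only one leaf of each tree, so the paths should have to share their mass. We now choose the sets $T_P$ so that they do. Fix $\rho\in(0,1/3]$ and let $\gamma=(\rho/2)^{1/\rho}$, so that $\gamma<1/2$. Let $L_u$ be the number of leaves in the subtree of a node $u$.

**Definition 10 (Light Edges).** An edge $(u,w)$ is *light* if $L_w\le(1-\gamma)L_u$, and *heavy* otherwise. Let $T_u$ be the set of features on the light edges between the root and $u$. For the maximal path $P$ ending at a leaf $u$, set $T_P=T_u$.

A path has at most $(\ln L)/\gamma$ light edges. Thus $2^{|T_P|}\le L^{1/\gamma}$, whatever the depth.

Fix one tree, two points $x,z$ and a number $t\in(0,1)$. Let $A_u$ and $B_u$ be the blocking sets of $z$ and $x$ on the path from the root to $u$. For each feature $j$, define
$$
g_j(u)=t\,\mathbb 1(j\notin B_u)+(1-t)\,\mathbb 1(j\notin A_u),\qquad
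G_j(u)=\begin{cases}g_j(u)&\text{if }g_j(u)>0,\\ t(1-t)/2&\text{otherwise.}\end{cases}
$$
If coordinate $j$ is taken from $x$ with probability $t$ and from $z$ otherwise, then $g_j(u)$ is the probability that it passes all its tests above $u$. A stratum does not exclude points for which a non-tabulated feature blocks both $x$ and $z$. This is why $G_j$ stays positive. Our potential is
$$
\omega(u)=\prod_{j\in T_u}g_j(u)\prod_{j\notin T_u}G_j(u)^\rho .
$$

**Lemma 11 (Potential).** *If $u$ has children $w$ and $w'$, then*
$$
\omega(w)L_w^\rho+\omega(w')L_{w'}^\rho\le\omega(u)L_u^\rho .
$$

**Proof.** Let $j$ be the feature tested at $u$. Only the factor of $j$ can change from $u$ to a child, so we drop the subscript $j$. Each of $x$ and $z$ flows through exactly one of the two edges. Hence
$$
g(w)+g(w')=g(u). \tag{8}
$$

Suppose first that $j\in T_u$ or that both edges are light. The factors at the children are then $g(w)$ and $g(w')$. The factor at $u$ is at least $g(u)$, because $g\le G\le G^\rho$. The claim follows from (8) and $L_w,L_{w'}\le L_u$.

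Otherwise $j\notin T_u$ and one edge, say $(u,w)$, is heavy. Then $L_{w'}<\gamma L_u$, so $(u,w')$ is light and $L_{w'}^\rho\le(\rho/2)L_u^\rho$. It suffices to prove
$$
G(w)^\rho+\frac\rho2\,g(w')\le G(u)^\rho. \tag{9}
$$
We first check that $G(u)-G(w)\ge g(w')/2$.

1. If $g(w)>0$, then $G(u)-G(w)=g(w')$ by (8).
2. If $g(w)=0<g(u)$, then $g(w')=G(u)\ge\min(t,1-t)\ge2G(w)$.
3. If $g(u)=0$, both sides are zero.

By the concavity of $s\mapsto s^\rho$ and the bound $G(u)\le1$,
$$
G(u)^\rho-G(w)^\rho\ge\rho\,G(u)^{\rho-1}\big(G(u)-G(w)\big)\ge\frac\rho2\,g(w').
$$
This is (9). ∎

**Lemma 12 (Shared Mass).** *With the sets $T_P$ of Definition 10, every query satisfies*
$$
\sum_\sigma\pi_\sigma c_\sigma^{1-2\rho}\le(2D+1)L^\rho .
$$

**Proof.** Fix a tree and a point $z$. The potential equals $1$ at the root. By Lemma 11 and induction, its sum over the leaves is at most $L^\rho$.

Consider a leaf $u$ whose path $P$ satisfies $A\cap B\cap T_P=\emptyset$, and let $c_P=\binom{a'+b'}{a'}$. From the definitions,
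$$
\omega(u)=t^a(1-t)^b\,\big(t^{a'}(1-t)^{b'}\big)^{-(1-\rho)}\,2^{-\rho|A\cap B|}.
$$
The binomial theorem gives $t^{a'}(1-t)^{b'}\le1/c_P$. Inequality (6) gives $2^{|A\cap B|}\le2^{\min(a',b')}\le c_P$. Hence
$$
\omega(u)\ge t^a(1-t)^b\,c_P^{1-2\rho}.
$$
We sum over these leaves and integrate over $t$. Since $\int_0^1t^a(1-t)^b\,dt=1/\big((a+b+1)\binom{a+b}a\big)$ and $a+b\le2D$, we obtain
$$
\sum_{P\text{ in the tree}}\mathbb 1(A\cap B\cap T_P=\emptyset)\,\frac{c_P^{1-2\rho}}{\binom{a+b}{a}}\le(2D+1)L^\rho .
$$
Multiply by the largest $|v_P|$ of the tree, sum over the trees using (1), and average over $z\in Z$. ∎

Together, Lemmas 7, 8 and 12 give the main theorem.

**Theorem 13 (Complexity Reduction for a Background Dataset).** *Fix $\rho\in(0,1/3]$, and let $\lambda\ge1$ and $\varepsilon\in(0,1]$. For every forest satisfying (1), every background and every query, each of the following can be computed.*

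**(a)** *An unbiased estimate with $\operatorname{Var}\hat\phi_i\le\psi_i/\lambda$ for all $i$, in time*
$$O\big(D^3\,(L+(L\lambda)^{(1+\rho)/2})\big).$$

**(b)** *An unbiased estimate with $\mathbb E\|\hat\phi-\phi\|_2^2\le\varepsilon^2$, in time*
$$O\big(D^4\,(L+(L/\varepsilon)^{2/3+\rho})\big).$$

**(c)** *A deterministic estimate with $\|\hat\phi-\phi\|_1\le\varepsilon$, in time*
$$O\big(D^6\,(L/\varepsilon)^{1+3\rho}\big).$$

*The preprocessing is deterministic and takes time $O(mD\sqrt\lambda\,L^{1+1/\gamma})$. In (b) and (c), the parameter $\lambda$ is polynomial in $D$, $L$ and $1/\varepsilon$.*

**Proof.** We run Algorithm 1 with the sets of Definition 10. Lemma 7 gives the preprocessing time. By (7) and the definition of $y_\sigma$,
$$
y_\sigma^2=y_\sigma^{2\rho}\cdot y_\sigma^{1-2\rho}\cdot y_\sigma\le\lambda^\rho\cdot c_\sigma^{1-2\rho}\cdot\lambda\pi_\sigma .
$$
The Cauchy-Schwarz inequality and Lemma 12 give
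$$
Q^2\le(D+1)^2L\sum_\sigma y_\sigma^2\le(D+1)^2(2D+1)(L\lambda)^{1+\rho}.
$$
Therefore
$$
Q\le4D^{3/2}(L\lambda)^{(1+\rho)/2}. \tag{10}
$$
Part (a) follows from Lemma 8.

For (b), define $\lambda\ge1$ by $(L\lambda)^{(3-\rho)/2}=8D^{3/2}(L/\varepsilon)^2$. Then (10) gives $2Q/\lambda^2\le\varepsilon^2$ and
$$
Q\le4D^{3/2}\big(8D^{3/2}(L/\varepsilon)^2\big)^{\frac{1+\rho}{3-\rho}}.
$$
For $\rho\le1/3$ we have $\frac{1+\rho}{3-\rho}\le\frac13+\frac\rho2\le\frac12$, which yields the stated time.

For (c), skip the sampled strata and define $\lambda\ge1$ by $(L\lambda)^{(1-\rho)/2}=8D^{3/2}L/\varepsilon$. Then $2Q/\lambda\le\varepsilon$ and
$$
Q\le4D^{3/2}\big(8D^{3/2}L/\varepsilon\big)^{\frac{1+\rho}{1-\rho}}.
$$
We conclude with $\frac{1+\rho}{1-\rho}\le1+3\rho\le2$. ∎

The exponent $1/\gamma$ is large: it equals $216$ when $\rho=1/3$. Theorem 13 is therefore an asymptotic statement. Theorem 9 involves no such constant and is the version suited to implementation.

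### 4.4 Optimality of the Square Root

In the $\mathrm{OuMv}_k$ problem, one preprocesses a set $M\subseteq[N]^k$. Queries $(U_1,\dots,U_k)$ with $U_r\subseteq[N]$ then arrive one at a time. Each asks whether $M$ meets $U_1\times\dots\times U_k$. Jin and Xu (2022, Hypothesis 1.4) conjecture that, for every $k\ge2$ and $\delta>0$, no algorithm with polynomial preprocessing answers $N$ queries in total time $O(N^{k+1-\delta})$. We read this for bounded-error algorithms on the word RAM.

The hypothesis is unproved, and other fine-grained hypotheses have recently been refuted (Alman and Vassilevska Williams, 2026; Fischer, 2026). We therefore state the lower bound as a reduction. None of our upper bounds depends on it.

Since $(\psi_i/2+2/\lambda)^2\ge4\psi_i/\lambda$, Chebyshev's inequality shows that the estimate of Theorem 13(a) satisfies
$$
\Pr\big[\,|\hat\phi_i-\phi_i|\le\psi_i/2+2/\lambda\,\big]\ge2/3 . \tag{11}
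$$
The lower bound holds even for this weaker guarantee, and for every polynomial relation between $L$ and $\lambda>L$.

**Theorem 14 (Optimality).** *Fix $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $q\ge0$. Suppose that an algorithm achieves (11) on single trees with $\lambda^{\alpha-\delta}\le L\le\lambda^{\alpha+\delta}$. Suppose that its preprocessing is polynomial in $m,L,\lambda$ and that its query time is $O(D^q(L\lambda)^{1/2-\delta})$. Then the $\mathrm{OuMv}_k$ hypothesis fails for all large $k$.*

**Proof.** Let $M\subseteq[N]^k$ be nonempty. Put $\theta=\frac{1-\alpha}{1+\alpha}$ and $s=\lceil N^\theta\rceil$. After at most doubling $N$, we may assume that $s$ divides $N$. Cutting $[N]$ into intervals of length $s$ splits $[N]^k$ into $H=(N/s)^k$ boxes, numbered $1,\dots,H$.

*The tree.* The features are $0$ and the pairs $(r,u)$ with $1\le r\le k$ and $u\in[N]$. The top of the tree is a balanced search tree on feature $0$ that separates the values $0,1,\dots,H$. The value $0$ leads to a leaf. The number of a box $I_1\times\dots\times I_k$ leads to a chain that tests the $ks$ features $(r,u)$ with $u\in I_r$. The chain ends in a leaf of value $1$ if all these features exceed $1/2$. All other leaves have value $0$. Thus $L=H(ks+1)+1$ and $D=O(N)$.

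*The points.* Each $\mu\in M$ gives one background point $z$. Its coordinate $0$ is the number of the box containing $\mu$, and $z_{(r,u)}=\mathbb 1(u\ne\mu_r)$. A query is encoded by $x_0=0$ and $x_{(r,u)}=\mathbb 1(u\in U_r)$.

*The gap.* Consider the path to the nonzero leaf of a box. We always have $0\in B$. If $\mu$ lies in another box, then also $0\in A$, and the contribution is zero. If $\mu$ lies in this box, then $A=\{(r,\mu_r):1\le r\le k\}$. This set avoids $B$ exactly when $\mu\in U_1\times\dots\times U_k$. In that case $k+b\le ks+1$, and (2) gives
$$
\phi_0(h_P,x,z)=-\frac1{b\binom{k+b}{k}}\le-(ks+1)^{-(k+1)}.
$$
Set $\lambda=9N^k(ks+1)^{k+1}$. If the answer is no, then $\phi_0=\psi_0=0$. If it is yes, then $|\phi_0|=\psi_0\ge9/\lambda$, because $m\le N^k$. By (11), the test $|\hat\phi_0|>2/\lambda$ is correct with probability at least $2/3$. A majority vote among $O(\log N)$ independent copies answers all $N$ queries correctly with high probability.

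*The parameters.* As $N$ grows,
$$
\frac{\log L}{\log\lambda}\longrightarrow\frac{k(1-\theta)+\theta}{k(1+\theta)+\theta}.
$$
This limit tends to $\frac{1-\theta}{1+\theta}=\alpha$ as $k$ grows, so the instance is admissible for large $k$ and $N$. The preprocessing is polynomial in $N$. Since $L\lambda=O(N^{2k+2})$, one query to one copy costs $O(N+N^{k+q+1-2k\delta})$, including the time to write $x$. Once $2k\delta\ge q+2$, the total time for $N$ queries is $O(N^k\log N)$. ∎

An estimate with root mean squared error $\varepsilon$ satisfies (11) with $\lambda=1/\varepsilon$. So, under the hypothesis, the exponent $2/3$ in Theorem 13(b) cannot be lowered below $1/2$.

## 5 Exact Computation

We now explain $n$ inputs together, with no error. In *disjointness counting*, one is given two lists of at most $n$ and $m$ subsets of $\{1,\dots,D\}$. For each set $B$ of the first list, one must count the sets $A$ of the second list that avoid it. Let $\tau(n,m,D)\ge(n+m)D$ be a time bound for this problem.

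**Lemma 15 (Equivalence).** *The exact values $\phi(h,x,Z)$ of $n$ inputs can be computed in time $O(LD^2\tau(n,m,D))$. Conversely, disjointness counting reduces to $D+1$ such computations on one tree with depth $D+1$ and $D+2$ leaves.*

**Proof.** Fix a path. To sum (2) over $Z$, we need for each $a$ the number of sets $A$ of size $a$ that avoid $B$. We also need the same number among the sets that contain a given feature of the path. These are at most $(D+1)^2$ instances of disjointness counting.

For the converse, take the chain that outputs $1$ if features $0,\dots,D$ all exceed $1/2$, and $0$ otherwise. Encode each set $A$ by the binary point with blocking set $A$ on the path to the nonzero leaf. Encode each set $B$ by the binary point with blocking set $B\cup\{0\}$. Use as background the $m_a$ sets of size $a$, for each $a$ with $m_a>0$. By (2), the number of them that avoid $B$ is $-m_a(b+1)\binom{a+b+1}{a}\phi_0$. Now sum over $a$. ∎

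We use three known results.

- **Rectangles** (Ye, 2026, Theorem 7.7, whose degree exponent $0.2626\ldots$ is below $\log_21.2$). For some constant $D_0$, the disjoint pairs of subsets of a $D_0$-element set can be partitioned into rectangles $\mathcal A\times\mathcal B$ so that each set occurs in at most $1.2^{D_0}$ rectangles on each side. The use of such decompositions for counting is due to Alman and Li (2025).
- **Small bias** (Alon et al., 1992). For every $s\ge1$, one can construct in time $(Ds)^{O(1)}$ a list $\mathcal R$ of $O(D^2s^2)$ subsets of $\{1,\dots,D\}$ such that $\big|\sum_{R\in\mathcal R}(-1)^{|R\cap Y|}\big|\le|\mathcal R|/(4s)$ for every nonempty $Y$.
- **Rectangular products** (Coppersmith, 1982). An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied with $N^{2+o(1)}$ arithmetic operations.

**Theorem 16 (Exact Complexity Reduction).** *The exact values of $n$ inputs against $m$ background points can be computed deterministically:*

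**(a)** *in time $O(LD^3(n+m)\,1.2^D)$;*

**(b)** *in time $O(L\,n^{2-\eta/\log_2c})$ if $m=n$ and $D\le c\log_2n$, for every constant $c\ge2$. Here $\eta>0$ is an absolute constant.*

**Proof.** By Lemma 15 it suffices to bound $\tau$.

For (a), pad the universe and cut it into blocks of size $D_0$. Choosing one rectangle per block partitions all disjoint pairs into rectangles. Each set occurs in $O(1.2^D)$ of them, and these can be listed in time $O(D)$ each. Keep one counter per rectangle in a trie. Each set $A$ increments the counters of its rectangles, and each set $B$ then adds up the counters of its own. Thus $\tau=O((n+m)D\,1.2^D)$.

For (b), we follow Chan and Williams (2016), but group only one list so as to obtain a count for every $B$. Let $\xi=2\eta/\log_2c$ and $s=\lceil n^\xi\rceil$. Split the sets $A$ into $\lceil n/s\rceil$ groups of size at most $s$. For a group $\mathcal G$, define
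$$
F(B,\mathcal G)=\sum_{A\in\mathcal G}\sum_{R\in\mathcal R}(-1)^{|R\cap A\cap B|}.
$$
By the small-bias property, $F(B,\mathcal G)/|\mathcal R|$ is within $1/4$ of the number of sets in $\mathcal G$ that avoid $B$. So it suffices to compute every value of $F$.

Let $p$ be the least integer with $2^p>2s|\mathcal R|$. Then $F$ is determined by its residue modulo $2^p$, and $p\le4\xi\log_2n$ for large $n$. The identity $(-1)^{|S|}=\sum_{Y\subseteq S}(-2)^{|Y|}$ gives
$$
F(B,\mathcal G)\equiv\sum_{|Y|<p}\mathbb 1(Y\subseteq B)\cdot\Big[(-2)^{|Y|}\,\#\{R\in\mathcal R:Y\subseteq R\}\,\#\{A\in\mathcal G:Y\subseteq A\}\Big]\pmod{2^p}.
$$
The number of sets $Y$ is at most $n^{4\xi\log_2(ec/(4\xi))}$. For every $c\ge2$, this exponent is at most $8\eta\big(2+\log_2\frac{e}{8\eta}\big)$, which is below $0.1$ when $\eta$ is small.

All residues are therefore read from the product of an $n\times n^{0.1}$ matrix and an $n^{0.1}\times\lceil n/s\rceil$ matrix. For small $\eta$, both matrices can be built in time $O(n^{1.2})$, and $n^{0.1}\le(n/s)^{0.17}$. We cut the first matrix into $s$ blocks of rows and apply Coppersmith's algorithm to each. This gives $\tau\le n^{2-\xi+o(1)}$, and hence $D^2\tau=O(n^{2-\xi/2})$. ∎

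Take $n=m$. Part (a) improves on both earlier bounds, $Ln^2$ and $L(n+2^D)$, when $1.36\log_2n\le D\le3.8\log_2n$. At $D=2\log_2n$ both are quadratic in $n$, while (a) gives $O(Ln^{1.53})$. Part (b) keeps a polynomial saving at every larger logarithmic depth.

The saving in (b) shrinks as $c$ grows. Suppose that time $L^{O(1)}n^{2-\delta}$ were possible with one $\delta>0$ for all $c$. By Lemma 15, one could then detect a disjoint pair in time $O(n^{2-\delta/2})$ in every logarithmic dimension. This would refute the Orthogonal Vectors conjecture (see Alman and Li, 2025, Conjecture 1.1).

## 6 Extension to Interactions and Groups of Features

### 6.1 Shapley-Taylor Indices

Laberge and Pequignot (2022) also give a closed form for the matrix $\Phi$ of second-order Shapley-Taylor indices. In our notation it reads
$$
\Phi(h_P,x,z)=\frac{v_P}{\binom{a+b}a}\,\kappa^{(2)}(A,B).
$$
The matrix $\kappa^{(2)}$ vanishes if $A\cap B\ne\emptyset$. Otherwise its nonzero entries are
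$$
\kappa^{(2)}_{ij}=\begin{cases}
\frac{b+1}{a(a-1)}& i\neq j,\ \ i,j\in A,\\
1/b& i\ne j,\ \ i,j\in B,\\
-1/a&\text{one of }i,j\text{ in }A\text{ and the other in }B,\\
b+1& i=j,\ \ A=\{i\},\\
-1& i=j\in B,\ \ A=\emptyset .
\end{cases}
$$

**Corollary 17.** *Theorems 13(b), 13(c) and 16 hold for the Shapley-Taylor indices, with entrywise norms and an additional factor $D^{O(1)}$ in the time bounds. The output lists the pairs of features that share a path.*

**Proof.** Fix $B$ and $a$. Each entry of $\kappa^{(2)}$ is then a constant multiple of $\mathbb 1(A\cap B=\emptyset)\,\mathbb 1(\{i,j\}\setminus B\subseteq A)$. So Lemma 7 holds, with one more factor $D$, if we also store the sums of the matrices $\mathbf 1_A\mathbf 1_A^{\top}$. The first part of Lemma 15 holds if we filter the sets $A$ by pairs of features.

The matrix $\kappa^{(2)}$ has at most $D^2$ nonzero entries, each of magnitude at most $D$. The last two error bounds of Lemma 8 therefore become $D^4Q/\lambda^2$ and $D^3Q/\lambda$. Masses and prices are unchanged, so (10) still holds. It remains to replace $\varepsilon$ by $\varepsilon/D^3$. ∎

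### 6.2 Groups of Features

Let $\mathcal I$ assign each feature to a group, for instance each one-hot column to its categorical variable. The players are now the groups, and all features of a group are replaced together.

**Corollary 18.** *Theorems 9, 13 and 16 hold for the Shapley values of groups, with the same bounds.*

**Proof.** Label each edge by $\mathcal I(i_e)$ instead of $i_e$, and define blocking sets and tabulated sets from these labels. The partition results of Laberge and Pequignot (2022, Section 6) state that (2) holds with these blocking sets. Apart from (2), our proofs use the labels only in Lemma 11. There we need that the two edges leaving a node carry the same label, and that each point flows through exactly one of them. Both facts remain true. ∎

## 7 Conclusion

The binomial coefficient in the Complexity Reduction formula controls both the size of a contribution and the cost of summing it over a background. Balancing the two gives an unbiased algorithm whose query time is essentially the geometric mean of the number of leaves and the number of Monte Carlo samples it replaces. Its cost is polynomial in the depth, and the square root is optimal under the $\mathrm{OuMv}_k$ hypothesis. For exact values, the equivalence with disjointness counting extends subquadratic time to all logarithmic depths.

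Two questions remain open. For additive error, our bounds leave the exponent of $1/\varepsilon$ between $1/2$ and $2/3$. We also do not know whether the query time of Theorem 13 can be combined with the small preprocessing of Theorem 9. Our results are theoretical, and we have not measured the algorithms on trained models.
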